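# Limits of Contractivity Design for Lur'e Systems: Implicit and Explicit Use of a Known Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the linear matrix inequality (LMI) design of Shima, Davydov, and Bullo can be improved when the controller may evaluate a Lipschitz or incrementally sector bounded nonlinearity away from the current output. In discrete time, we extend their LMI to a hierarchy. Level $N$ designs a controller that solves a fixed-point equation every $N$ steps and makes the $N$-step map contracting. For every plant, the certified factors converge to the largest modulus of an uncontrollable mode under an admissible *complex* linear gain. The analogous rate is attained in continuous time. For two copies of the plant coupled through the nonlinearity, no controller does better. We also prove that, under a rank condition, deterministic discrete-time controllers with finitely many evaluations per step improve the original worst-case factor by at most $\sqrt2$. Finally, we give four-state plants for which the fixed-point controller attains arbitrarily small factors, while every controller of the latter kind fails to be contracting for some admissible nonlinearity.

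## I. INTRODUCTION

A contracting system forgets its initial condition exponentially fast, which makes contractivity a useful design goal in tracking, estimation, and predictive control [2]. For Lur'e systems, incremental quadratic constraints on the nonlinearity $\Psi$ turn this goal into LMIs [3]–[5].

Shima, Davydov, and Bullo [1] give such LMIs for the controller $u=Kx+K_\Psi\Psi(y)$. They prove that the LMIs are necessary and sufficient for contractivity in one weighted Euclidean norm over the whole class of nonlinearities. Later work applies the method to neural networks [6] and to regularized predictive control [7].

The controller of [1] uses one value of $\Psi$, taken at the current output. A designer who knows $\Psi$ can also evaluate it elsewhere, and the necessity results of [1] do not cover this possibility. We show that the benefit can be unbounded, and that it depends on whether the controller *solves an equation* in $\Psi$ or only *evaluates* $\Psi$ finitely often.

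*Contributions:* Our results concern the Lipschitz and incrementally sector bounded classes of [1]. Contraction is allowed a constant overshoot (Definition 1).

1) In Theorem 1, we show that a continuous-time plant can be made contracting with rate $\eta$ if every admissible complex linear gain leaves it stabilizable with a rate above $\eta$. The controller periodically solves a fixed-point equation, and its gain does not depend on $\Psi$. No rank, invertibility, or minimum-phase assumption is needed.

2) In Theorem 2, we give a discrete-time hierarchy of LMIs whose first level is the LMI of [1]. Its limit is exactly the same stabilizability test. In both settings, the test is necessary for arbitrary controllers when two copies of the plant are coupled through $\Psi$.

3) In Theorem 3, we prove that deterministic discrete-time controllers with finitely many evaluations of $\Psi$ per step improve the factor of [1] by at most $\sqrt2$ in the worst case over $\Psi$. This requires a rank condition, which is generic when $n_u<n_y\le n_x$.

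4) We give examples in which the improvement in 1) and 2) is unbounded.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|v\|_P^2=v^\top Pv$ for $P\succeq0$. We write $[v;w]$ for stacked vectors and $\mathrm{diag}[A,B]$ for a block-diagonal matrix. The symbol $\top$ does not conjugate, whereas $*$ does. The prefix $\delta$ denotes the difference between two solutions.

## II. PRELIMINARIES

### A. Lur'e Plants and Their Contraction

We consider the continuous-time Lur'e system (CTLS) and the discrete-time Lur'e system (DTLS)

$$\dot x=Ax+B_\Psi\Psi(y)+Bu,\qquad y=Cx,\tag{1}$$

$$x^+=Ax+B_\Psi\Psi(y)+Bu,\qquad y=Cx,\tag{2}$$

where $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$, and $\Psi:\mathbb R^{n_y}\to\mathbb R^{n_\Psi}$.

**Definition 1 (Rate and factor).** For a given $\Psi$, a controller *achieves rate $\eta$* for (1), or *factor $\eta$* for (2), if there is an $M$ such that any two closed-loop solutions started at time $0$ satisfy, respectively,

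$$\|\delta x(t)\|\le Me^{-\eta t}\|\delta x(0)\|,\qquad \|\delta x(k)\|\le M\eta^k\|\delta x(0)\|.\tag{3}$$

Contractivity in a norm $\|\cdot\|_P$, as in [1], implies (3). Our lower bounds hold for the weaker property (3). Our designs also give contractivity in a fixed norm at the sampling instants. We allow factors $\eta\ge1$ in order to quantify failure.

### B. Nonlinearity Conditions

We call $\Psi$ *admissible* if it is $1$-Lipschitz in the Euclidean norms. Both classes of [1] reduce to this case.

- If $\|\delta\Psi\|_{\Theta_\Psi}\le\rho\|\delta y\|_{\Theta_y}$, replace $(B_\Psi,C)$ by $(B_\Psi\Theta_\Psi^{-1/2},\rho\Theta_y^{1/2}C)$.
- The sector condition $\delta\Psi^\top\Theta(\delta\Psi-\Gamma\delta y)\le0$ is equivalent to $\|\delta\Psi-\frac12\Gamma\delta y\|_\Theta\le\|H\delta y\|$, where $H$ has full row rank and $H^\top H=\frac14\Gamma^\top\Theta\Gamma$. Replace $(A,B_\Psi,C)$ by $(A+\frac12B_\Psi\Gamma C,\,B_\Psi\Theta^{-1/2},\,HC)$.

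All statements below refer to the normalized matrices. Monotone nonlinearities with an upper bound and a symmetric Jacobian form a subclass of the second class [1, Lemma 1]. Our designs therefore apply to them, but we claim no lower bound for that subclass.

**Definition 2 (Critical modes).** The set $\mathcal Z$ consists of all $z\in\mathbb C$ such that

$$\operatorname{rank}\begin{bmatrix}A+B_\Psi\Delta C-zI&B\end{bmatrix}<n_x$$

for some $\Delta\in\mathbb C^{n_\Psi\times n_y}$ with $\|\Delta\|\le1$. We put $\eta_*=\max_{z\in\mathcal Z}|z|$, with $\eta_*=0$ if $\mathcal Z$ is empty.

The set $\mathcal Z$ is compact. Substituting $q=\Delta^\top B_\Psi^\top p$ shows that $z\in\mathcal Z$ if and only if some complex pair $(p,q)\ne0$ satisfies

$$B^\top p=0,\qquad A^\top p+C^\top q=zp,\qquad\|q\|\le\|B_\Psi^\top p\|.\tag{4}$$

The *doubled plant* has matrices $I_2\otimes A$, $I_2\otimes B_\Psi$, $I_2\otimes B$, and $I_2\otimes C$. Its admissible nonlinearities are the $1$-Lipschitz maps $\mathbb R^{2n_y}\to\mathbb R^{2n_\Psi}$.

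### C. Implicit and Explicit Controllers

Given a state $x$ and sequences $\mathbf w=[w_0;\dots;w_{N-1}]$ and $\mathbf u=[u_0;\dots;u_{N-1}]$, define the linear prediction

$$\hat x_0=x,\qquad\hat x_{k+1}=A\hat x_k+B_\Psi w_k+Bu_k,\qquad\hat y_k=C\hat x_k.\tag{5}$$

It defines matrices $\mathcal A,\mathcal B$ through $[\hat x_N;\hat y_0;\dots;\hat y_{N-1}]=\mathcal A[x;\mathbf w]+\mathcal B\mathbf u$.

**Definition 3 (Implicit controller).** At times $0,N,2N,\dots$, the implicit controller with gain $\mathcal K$ measures the state $x$ and solves (5) together with

$$\mathbf u=\mathcal K[x;\mathbf w],\qquad w_k=\Psi(\hat y_k),\quad 0\le k<N.\tag{6}$$

It then applies $\mathbf u$. It is *well posed* if the solution exists and is unique for every $x$.

For the CTLS, the horizon is $[0,T]$, the signals $w,u$ lie in $L^2(0,T)$, the prediction is $\dot{\hat x}=A\hat x+B_\Psi w+Bu$, and $\mathcal A,\mathcal B,\mathcal K$ are bounded linear operators.

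By (6), the plant follows the prediction exactly. For $N=1$, we recover the controller of [1]. For $N>1$, an early input may depend on a later value of $\Psi$, whose argument depends in turn on that input.

**Definition 4 (Explicit controller).** An explicit controller for the DTLS is a deterministic rule that acts on the states observed and the values of $\Psi$ received so far. At time $k$, it either requests the value of $\Psi$ at a point of its choice and continues, or outputs $u(k)$. For every admissible $\Psi$, initial state, and time $k$, it makes finitely many requests.

We assume no continuity or measurability of the rule, no bound on its memory, and no uniform bound on the number of requests.

## III. MAIN RESULTS

Subsection III-A treats implicit controllers, and Subsection III-B gives the lower bound for explicit ones. Subsection III-C relates both to earlier work.

### A. Contraction by implicit controllers

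**Theorem 1 (Continuous-time implicit design).** Consider the CTLS (1) and $\eta>0$. The statements below are equivalent.

1) Every $z\in\mathcal Z$ satisfies $\operatorname{Re}z<-\eta$.

2) There exist $T>0$, $\eta'>\eta$, $\gamma\in(0,1)$, a continuous weight $\lambda:[0,T]\to(0,\infty)$, and a gain $\mathcal K$ such that, for all $(x,w)$, the prediction with $u=\mathcal K[x;w]$ satisfies

$$e^{2\eta'T}\|\hat x(T)\|^2+\frac1{\gamma^2}\int_0^T\frac{\|\hat y\|^2}{\lambda}\,dt\le\|x\|^2+\int_0^T\frac{\|w\|^2}{\lambda}\,dt.\tag{7}$$

3) For each admissible nonlinearity of the doubled plant, some controller, of any form, achieves a rate greater than $\eta$.

Under 2), the implicit controller for (1) is well posed for every admissible $\Psi$. It satisfies $\|\delta x(T)\|\le e^{-\eta'T}\|\delta x(0)\|$ and achieves rate $\eta'$ with $M$ independent of $\Psi$.

The proof is given in Appendix B.

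**Theorem 2 (Discrete-time implicit design).** Consider the DTLS (2) and $\eta>0$. The statements below are equivalent.

1) $\eta>\eta_*$.

2) For some $N\ge1$, there exist $W\succ0$, $\Lambda=\mathrm{diag}[\lambda_0,\dots,\lambda_{N-1}]\succ0$, and $Z$ such that

$$\begin{bmatrix}W_{\rm in}&(\mathcal AW_{\rm in}+\mathcal BZ)^\top\\ \mathcal AW_{\rm in}+\mathcal BZ&W_{\rm out}\end{bmatrix}\succ0,\tag{8}$$

where $W_{\rm in}=\mathrm{diag}[\eta^{-2N}W,\Lambda\otimes I_{n_\Psi}]$ and $W_{\rm out}=\mathrm{diag}[W,\Lambda\otimes I_{n_y}]$.

3) For each admissible nonlinearity of the doubled plant, some controller, of any form, achieves a factor smaller than $\eta$.

Under 1), the LMI (8) is feasible for all large $N$. For any solution, the implicit controller for (2) with $\mathcal K=ZW_{\rm in}^{-1}$ is well posed for every admissible $\Psi$. It satisfies $\|\delta x(N)\|_P\le\eta^N\|\delta x(0)\|_P$, where $P=W^{-1}$, and achieves factor $\eta$ with $M$ independent of $\Psi$.

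The proof is given in Appendix C.

By a Schur complement, (8) says that, for $\mathbf u=\mathcal K[x;\mathbf w]$ and all $(x,\mathbf w)\ne0$,

$$\|\hat x_N\|_P^2+\sum_{k<N}\frac{\|\hat y_k\|^2}{\lambda_k}<\eta^{2N}\|x\|_P^2+\sum_{k<N}\frac{\|w_k\|^2}{\lambda_k}.\tag{9}$$

Let $\eta_N$ be the infimum of the $\eta$ for which (8) is feasible. For $N=1$, scaling to $\lambda_0=1$ turns (9) into the strict form of the inequality in [1, Theorem 2]. The nonstrict form implies the strict one for any larger $\eta$, after a small increase of $1/\lambda_0$. Hence **$\eta_1$ is the best factor of the design in [1]**, and Theorem 2 gives

$$\eta_N\ge\eta_*,\qquad\lim_{N\to\infty}\eta_N=\eta_*.$$

**Remark 1.** If a rightmost critical mode (in discrete time, one of largest modulus) arises from a real $\Delta$, then $\Psi(y)=\Delta y$ shows that the limit is optimal among all controllers for the original plant as well. Otherwise, we claim optimality among all controllers only for the doubled plant.

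### B. A lower bound for explicit controllers

**Theorem 3 (Finitely many evaluations).** Consider the DTLS (2), and suppose that

$$\operatorname{rank}CB=n_u<\operatorname{rank}\begin{bmatrix}CB&CB_\Psi\end{bmatrix}.\tag{10}$$

For every explicit controller there is one admissible $\Psi$ such that, for every $N\ge1$, two closed-loop solutions with distinct initial states satisfy

$$\|\delta x(N)\|\ge\frac12\Big(\frac{\eta_1}{\sqrt2}\Big)^N\|\delta x(0)\|.\tag{11}$$

In particular, the controller achieves no factor below $\eta_1/\sqrt2$ for this $\Psi$.

The proof is given in Appendix D. Condition (10) holds for almost all $(B,B_\Psi,C)$ when $n_u<n_y\le n_x$.

**Remark 2.** The constant $\sqrt2$ cannot be lowered below $\sqrt{3/2}$. The plant

$$x_1^+=-\tfrac12(x_2+\Psi(y)),\quad x_2^+=x_1+\tfrac12(x_2-\Psi(y)),\quad x_3^+=u,\quad y=[x_2;x_3]$$

satisfies (10). With $u=0$, the quantity $|\delta x_1|+|\delta x_2|$ does not increase after the first step, so factor $1$ is achieved. Under the complex gain $[\,d\ \ 0\,]$, the roots of $2z^2-z+1+d(z+1)$ are uncontrollable. For $d=(3-\mathrm i\sqrt5)/(3+\mathrm i\sqrt5)$, one root is $(1+\mathrm i\sqrt5)/2$. Thus $\eta_1\ge\eta_*\ge\sqrt{3/2}$.

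**Remark 3.** The obstruction is specific to contraction. Suppose $\Psi(0)=0$, and approximate the solution of (6) by $m$ fixed-point iterations from $\mathbf w=0$. By Appendix C, the input error is $O(\gamma^m)\|x\|$ for some $\gamma<1$. The resulting error in $x(N)$ has the same order, and (9) is strict. Hence a fixed number of evaluations already gives exponential *stability* with any factor above $\eta_*$.

### C. Comparison with other literature

*1) Tests with constant linear gains.* For $B=0$, the condition on $\mathcal Z$ is the complex stability radius test. Its sufficiency for nonlinear perturbations is the complexified Aizerman theorem of Hinrichsen and Pritchard [8]. Theorems 1 and 2 are counterparts for synthesis, and we are not aware of an earlier one.

When $B_\Psi=I$ and $C=\rho I$, as in [4], statement 1) of Theorem 1 reads

$$\rho<\inf\{\|(A^\top-zI)p\|:\ B^\top p=0,\ \|p\|=1,\ \operatorname{Re}z\ge-\eta\}.$$

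It holds for every $\eta$ if $\rho$ is below the distance to uncontrollability of [9]. The dual distance was studied for constant-gain observers in [10], [11]. The recent work [12] stabilizes any compact set of stabilizable discrete-time linear plants with one controller. It does not treat nonlinear plants or contraction.

*2) Implicit and periodic controllers.* Implicit Lur'e equations are analyzed with multipliers in [7], [13]. In [7], the plant is linear and the nonlinearity comes from a regularizer. The periodic LMI designs of [14] use past states, whereas (6) uses predicted values of the plant nonlinearity.

Our proofs borrow the combination of a weighted adjoint estimate and a fixed-point argument from the Carleman method of Fursikov and Imanuvilov [15]. We construct the weight by moving slowly, in the spirit of [16], through a family of possibly indefinite Kalman–Yakubovich–Popov (KYP) certificates [17]. This construction loses nothing in the Lipschitz constant.

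*3) Lower bounds.* Xie and Guo [18] determine the largest Lipschitz constant for which feedback can keep an unknown first-order system bounded. Their controller sees the nonlinearity only along the trajectory, while ours may evaluate it anywhere. The proof of Theorem 3 uses a resisting oracle in the sense of [19]. The constant $\sqrt2$ comes from a second-moment comparison, as in the joint spectral radius bounds of [20].

## IV. EXAMPLES OF CONTROLLER DESIGN

### A. Discrete time

For $0<\epsilon<1$, consider the plant with $y=[x_3;x_4]$ and

$$x_1^+=3x_1+x_2+\Psi(y),\quad x_2^+=3x_2+x_3,\quad x_3^+=u,\quad x_4^+=\epsilon\Psi(y).$$

*Explicit controllers fail.* Replace $\Psi(y)$ by $w=\pm|x_3|$, with the sign of $3x_1+x_2$. For any input,

$$|x_1^+|+|x_2^+|\ge3|x_1|+2|x_2|\ge2(|x_1|+|x_2|).$$

Since $|w|\le\|y\|$, inequality (9) with $N=1$ gives $\eta_1\ge2$. Condition (10) holds because $CB=[1;0]$ and $CB_\Psi=[0;\epsilon]$. By Theorem 3, every explicit controller has an admissible $\Psi$ for which the Lipschitz constant of $x(0)\mapsto x(N)$ is at least $2^{N/2-1}$ for all $N$.

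*Implicit controllers succeed.* In (4), we have $p_3=0$ and

$$(z-3)p_1=0,\qquad(z-3)p_2=p_1,\qquad q=[-p_2;zp_4].$$

These equations force $p_1=0$, so the inequality in (4) becomes $|p_2|^2+|z|^2|p_4|^2\le\epsilon^2|p_4|^2$. Thus $\eta_*=\epsilon$, attained by the real gain $[\,0\ \ 1\,]$. Every factor above $\epsilon$ is achievable, and no controller achieves a smaller factor than $\epsilon$ for all admissible $\Psi$.

A gain can also be found by hand. For $N\ge11$, set

$$b=x_1+\tfrac23x_2+\tfrac19x_3+\tfrac13\sum_{k<N}3^{-k}w_k,\qquad u_0=-3(3x_2+x_3+b),\qquad u_9=3^{10}b,$$

and let all other $u_k$ vanish. Substitution in (5) shows that the first three components of $\hat x_N$ are zero. For $x=0$,

$$\sum_{k<N}3^{-k}\|\hat y_k\|\le\frac{2+\epsilon}{3}\sum_{k<N}3^{-k}|w_k|.$$

Hence (6) is well posed and $|\delta w_{10}|\le c\|\delta x(0)\|$, with $c$ independent of $N$ and $\Psi$. Since $x_3(k)=0$ for $11\le k\le N$, we obtain $\|\delta x(N)\|\le c\,\epsilon^{N-10}\|\delta x(0)\|$.

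### B. Continuous time

Let $\Psi$ be $\rho$-Lipschitz, and consider

$$\dot x_1=x_1+x_2+\Psi(x_3),\qquad\dot x_2=x_2+x_3,\qquad\dot x_3=u.$$

The plant is controllable under every complex gain, so $\mathcal Z$ is empty. Theorem 1 gives every rate for every $\rho$.

In contrast, let $u=-k_1x_1-k_2x_2-k_3x_3+k_\Psi\Psi(x_3)$ and $\Psi(y)=dy$. In the variable $\mu=z-1$, the characteristic polynomial is

$$\mu^3+(1+k_3-k_\Psi d)\mu^2+(k_2+k_1d)\mu+k_1.$$

Stability requires $\operatorname{Re}\mu_j<-1$ for all three roots, and hence $k_2/k_1+d=-\sum_j1/\mu_j\in(0,3)$. Taking $d=\pm\rho$ shows that, for $\rho\ge3/2$, no controller of the form in [1] makes the whole class contracting, in any norm.

## V. CONCLUSION

We have extended the design of [1] to implicit controllers and identified the limit of the extension with a Hautus test over complex gains. This limit is optimal among all controllers for the doubled plant. In discrete time and under (10), finitely many evaluations of the nonlinearity improve the factor of [1] by at most $\sqrt2$, whereas implicit controllers can improve it without bound.

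Three questions remain open: the best constant in Theorem 3, the optimal factor of the original plant when the extremal gain is not real, and whether time-invariant static feedback can replace the periodic controller.

## APPENDIX

### A. TWO LEMMAS

The first lemma is a form of the KYP lemma. We include the argument of Rantzer [17].

**Lemma 1.** Let $E,F$ be real matrices of equal size, and let $\Phi$ be real symmetric. Suppose $v^*\Phi v>0$ for every complex $v\ne0$ such that $Fv=\zeta Ev$ for some $|\zeta|=1$. Then some real symmetric $S$ satisfies $\Phi+E^\top SE-F^\top SF\succ0$.

*Proof.* Otherwise, separation from the positive definite cone gives a nonzero $X\succeq0$ with $EXE^\top=FXF^\top$ and $\operatorname{tr}\Phi X\le0$. Then $FX^{1/2}=EX^{1/2}U$ for an orthogonal matrix $U$.

Let $e_j$ be an orthonormal complex eigenbasis of $U$, with eigenvalues $\zeta_j$, and put $v_j=X^{1/2}e_j$. Then $Fv_j=\zeta_jEv_j$, not all $v_j$ vanish, and $\sum_jv_j^*\Phi v_j=\operatorname{tr}\Phi X\le0$. This contradicts the hypothesis. ∎

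We will apply Lemma 1 on $\mathcal V=\ker B^\top\times\mathbb R^{n_y}$ to the form

$$\Phi(p,q)=\|q\|^2-\|B_\Psi^\top p\|^2.$$

**Lemma 2.** For each $z\in\mathcal Z$, the doubled plant has an admissible linear $\Psi$ for which every achievable rate is at most $-\operatorname{Re}z$ (continuous time) and every achievable factor is at least $|z|$ (discrete time).

*Proof.* Regard the two copies of each signal as its real and imaginary parts. A complex $\Delta$ with $\|\Delta\|\le1$ is then an admissible nonlinearity. Choose $\Delta$ and $p\ne0$ with $p^\top B=0$ and $p^\top(A+B_\Psi\Delta C)=zp^\top$. Whatever the inputs, $p^\top\delta x$ equals its initial value multiplied by $e^{zt}$, or by $z^k$. ∎

### B. PROOF OF THEOREM 1

Lemma 2 gives 3) ⇒ 1).

**Final assertion and 2) ⇒ 3).** Write $|w|_\lambda^2=\int_0^T\|w\|^2/\lambda\,dt$. By (7) with $x=0$, the linear part of $w\mapsto\hat y$ has norm at most $\gamma$ for $|\cdot|_\lambda$. Thus $w\mapsto\Psi(\hat y)$ is a contraction, and the controller is well posed.

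Apply (7) to the difference of two solutions. Since $\|\delta w(t)\|\le\|\delta\hat y(t)\|$,

$$e^{2\eta'T}\|\delta x(T)\|^2+(\gamma^{-2}-1)|\delta w|_\lambda^2\le\|\delta x(0)\|^2.$$

This is the estimate at time $T$. It also bounds $\delta w$ and $\delta u$ in $L^2$, and hence $\sup_{[0,T]}\|\delta x\|$, by a multiple of $\|\delta x(0)\|$ that does not depend on $\Psi$. Iterating over periods gives (3).

Using $\mathcal K$ on both copies and adding the two inequalities gives (7) for the doubled plant. Hence 3) follows.

**1) ⇒ 2).** Choose $\eta'>\eta$ and $\bar\alpha<-\eta'$ such that $\operatorname{Re}z<\bar\alpha$ on $\mathcal Z$.

*Step 1: a path of certificates.* For $\alpha\ge\bar\alpha$ and symmetric $S$, put

$$g=A^\top p+C^\top q-\alpha p,\qquad Q_{\alpha,S}(p,q)=\Phi(p,q)-2p^\top Sg.$$

Apply Lemma 1 with $E(p,q)=(p-g)/\sqrt2$ and $F(p,q)=(p+g)/\sqrt2$. The relation $p+g=\zeta(p-g)$ with $|\zeta|=1$ implies either $p=0$ or $g=\mathrm i\omega p$ for a real $\omega$. For $(p,q)\ne0$, the first case gives $\Phi>0$ directly. The second gives $\Phi>0$ by (4), since $\alpha+\mathrm i\omega\notin\mathcal Z$.

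Thus, for each $\alpha\ge\bar\alpha$, some $S$ makes $Q_{\alpha,S}$ positive definite on $\mathcal V$. For a large $\alpha=R>\bar\alpha$, the choice $S=I$ works. The condition is convex in $S$ and open in $\alpha$. A partition of unity therefore gives a smooth choice $S(\alpha)$ on $[\bar\alpha,R]$ with $S(R)=I$.

By compactness, there are $\kappa>0$ and $\varepsilon\in(0,1)$ such that

$$Q_{\alpha,S(\alpha)}(p,q)+\kappa\|B^\top p\|^2\ge\varepsilon(\|p\|^2+\|q\|^2)\tag{12}$$

for all $\alpha\in[\bar\alpha,R]$ and all real $(p,q)$, now without the constraint $B^\top p=0$.

*Step 2: a weighted adjoint estimate.* Choose $h>0$ with $h\max\|dS/d\alpha\|\le\varepsilon$, and put

$$\alpha(t)=\max\{R-ht,\bar\alpha\},\qquad\lambda(t)=\exp\Big(2\int_0^t\alpha\Big),\qquad\gamma^2=1-\varepsilon.$$

Let $q\in L^2(0,T)$ and $-\dot p=A^\top p+C^\top q$. Writing $S=S(\alpha(t))$, inequality (12) gives, almost everywhere,

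$$\frac d{dt}(\lambda p^\top Sp)=\lambda\big(p^\top\dot Sp-2p^\top Sg\big)\ge\lambda\big(\|B_\Psi^\top p\|^2-\gamma^2\|q\|^2-\kappa\|B^\top p\|^2\big).$$

For large $T$, the quantity $\lambda(T)\|S(\alpha(T))\|$ is a constant times $e^{2\bar\alpha T}$, and so is at most $e^{-2\eta'T}$. Integration yields

$$\|p(0)\|^2+\int_0^T\!\lambda\|B_\Psi^\top p\|^2\le e^{-2\eta'T}\|p(T)\|^2+\gamma^2\!\int_0^T\!\lambda\|q\|^2+\kappa\!\int_0^T\!\lambda\|B^\top p\|^2.\tag{13}$$

*Step 3: the gain.* Give the pairs $(\hat x(T),\hat y)$ and $(x,w)$ the Hilbert norms whose squares are the left and right sides of (7). Give $u$ the squared norm $|u|_\lambda^2/\kappa$. Integration by parts shows that

$$p(T)^\top\hat x(T)+\int_0^Tq^\top\hat y=p(0)^\top x+\int_0^Tp^\top(B_\Psi w+Bu).$$

The terms in (13) are the corresponding squared dual norms, so (13) states that $\mathcal A\mathcal A^*\preceq G$, where $G=I+\mathcal B\mathcal B^*$.

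Put $\mathcal K=-\mathcal B^*G^{-1}\mathcal A$. Then $\mathcal A+\mathcal B\mathcal K=G^{-1}\mathcal A$, whose norm is at most $\|G^{-1/2}\mathcal A\|\le1$. This is (7). ∎

### C. PROOF OF THEOREM 2

Lemma 2 gives 3) ⇒ 1).

**Controller properties and 2) ⇒ 3).** By (9) with $x=0$, the linear part of $\mathbf w\mapsto(\hat y_k)_k$ has norm $\gamma<1$ for the weights $1/\lambda_k$. Hence (6) has a unique solution, to which fixed-point iteration converges with ratio $\gamma$.

Since (9) is strict and $\|\delta w_k\|\le\|\delta\hat y_k\|$, there is an $\varepsilon>0$, independent of $\Psi$, such that

$$\|\delta x(N)\|_P^2+\varepsilon\big(\|\delta x(0)\|^2+\|\delta\mathbf w\|^2\big)\le\eta^{2N}\|\delta x(0)\|_P^2.$$

The intermediate differences are fixed linear functions of $(\delta x(0),\delta\mathbf w)$, so (3) follows. Inequality (9) persists for a slightly smaller $\eta$ and can be added over two copies. This gives 3).

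**1) ⇒ 2).**

*Step 1: elimination of the gain.* The LMI (8) says that $\|W_{\rm out}^{-1/2}(\mathcal A+\mathcal B\mathcal K)W_{\rm in}^{1/2}\|<1$. This norm is minimized over $\mathcal K$ by projecting orthogonally away from the range of $W_{\rm out}^{-1/2}\mathcal B$. Hence a suitable $Z$ exists if and only if

$$\|\mathcal A^\top\pi\|_{W_{\rm in}}<\|\pi\|_{W_{\rm out}}\quad\text{for all nonzero }\pi\in\ker\mathcal B^\top.$$

Write $\pi=[p_N;q_0;\dots;q_{N-1}]$, and define $p_k=A^\top p_{k+1}+C^\top q_k$. Then

$$p_N^\top\hat x_N+\sum_{k<N}q_k^\top\hat y_k=p_0^\top x+\sum_{k<N}p_{k+1}^\top(B_\Psi w_k+Bu_k).$$

We must therefore find $W$ and $\lambda_k$ such that

$$\eta^{-2N}\|p_0\|_W^2<\|p_N\|_W^2+\sum_{k<N}\lambda_k\Phi(p_{k+1},q_k)\tag{14}$$

whenever $\pi\ne0$ and $B^\top p_{k+1}=0$ for all $k<N$.

*Step 2: a path of certificates.* Fix $\bar r\in(\eta_*,\eta)$. For symmetric $S,S'$, define on $\mathcal V$ the form

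$$Q_{r,S,S'}(p,q)=\Phi(p,q)+p^\top S'p-r^{-2}(A^\top p+C^\top q)^\top S(A^\top p+C^\top q).$$

For $r\ge\bar r$, the circle $|z|=r$ misses $\mathcal Z$. By (4), Lemma 1 applies with $E(p,q)=p$ and $F(p,q)=(A^\top p+C^\top q)/r$. It gives an $S$ with $Q_{r,S,S}\succ0$.

Fix $\sigma>\|B_\Psi\|^2$. For a large $r=R>\bar r$, the choice $S=\sigma I$ works. As in Appendix B, there is a continuous choice $S(r)$ on $[\bar r,R]$ with $S(R)=\sigma I$. By compactness, there is an $h>0$ such that $Q_{r,S(r),S(r')}\succ0$ whenever $r,r'\in[\bar r,R]$ and $|r-r'|\le h$.

*Step 3: summation.* Put

$$r_k=\max\{R-kh,\bar r\},\qquad S_k=S(r_k),\qquad\lambda_k=(r_0r_1\cdots r_k)^2.$$

Since $\pi\ne0$, some pair $(p_{k+1},q_k)$ is nonzero. The terms containing $S_k$ telescope, so

$$0<\sum_{k<N}\lambda_kQ_{r_k,S_k,S_{k+1}}(p_{k+1},q_k)=\sum_{k<N}\lambda_k\Phi(p_{k+1},q_k)+\lambda_{N-1}p_N^\top S_Np_N-\sigma\|p_0\|^2.$$

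For all large $N$, the quantity $\lambda_{N-1}\|S_N\|$ is a constant times $\bar r^{2N}$, and so is at most $\sigma\eta^{2N}$. Thus (14) holds with $W=\sigma\eta^{2N}I$. ∎

### D. PROOF OF THEOREM 3

We first bound the growth that an adversary can force by choosing a new linear gain at each step. We then show that one fixed nonlinearity can play this role against a given explicit controller.

For $P\succeq0$, define $\bar P$ by $\|\xi\|_{\bar P}^2=\min_u\|\xi+Bu\|_P^2$. Put

$$\beta(P)=\|B_\Psi^\top\bar PB_\Psi\|,\qquad\mathcal R(P)=A^\top\bar PA+\beta(P)C^\top C,$$

and let $P_0=I$ and $P_{k+1}=\mathcal R(P_k)$.

**Lemma 3.** Let $N\ge1$ and $\theta\in(0,1)$.

(a) $\|P_N\|\ge(\eta_1^2/2)^N$.

(b) There is a finite set $\mathcal D$ of real matrices of norm less than $1$ such that, for each $k<N$ and each $\xi$, some $\Delta\in\mathcal D$ satisfies

$$\|(A+B_\Psi\Delta C)\xi+Bu\|_{P_k}\ge\theta\|\xi\|_{P_{k+1}}\quad\text{for all }u.$$

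*Proof.* (a) The map $\mathcal R$ is order preserving and positively homogeneous. It is therefore continuous at positive definite matrices. It is also continuous along decreasing sequences, because infima commute.

Suppose $\|P_N\|<r^{2N}$, and let $f_\varepsilon(P)=\varepsilon I+r^{-2}\mathcal R(P)$. As $\varepsilon\downarrow0$, the iterate $f_\varepsilon^N(I)$ decreases to $r^{-2N}P_N\prec I$. Fix $\varepsilon>0$ with $f_\varepsilon^N(I)\preceq I$. The sequence $f_\varepsilon^k(0)$ is then increasing and bounded by $I$. Its limit $P\succeq\varepsilon I$ is a fixed point, so $\mathcal R(P)\preceq r^2P$.

The minimizer of $\|Ax+B_\Psi w+Bu\|_P$ has the form $u=Kx+K_\Psi w$. For this input,

$$\|Ax+B_\Psi w+Bu\|_P^2\le2\|Ax\|_{\bar P}^2+2\beta(P)\|w\|^2\le2r^2\|x\|_P^2+2\beta(P)\big(\|w\|^2-\|Cx\|^2\big).$$

Hence (9) holds for $N=1$ and any $\eta>\sqrt2\,r$, with $1/\lambda_0$ slightly above $2\beta(P)$. Thus $\eta_1\le\sqrt2\,r$, which proves (a).

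(b) Let $e_k$ be a unit eigenvector of $B_\Psi^\top\bar P_kB_\Psi$ for the eigenvalue $\beta(P_k)$. Take finitely many unit vectors $b$ such that $\max_b(b^\top y)^2\ge\theta\|y\|^2$ for all $y$. Let $\mathcal D$ consist of the matrices $\pm\sqrt\theta\,e_kb^\top$ with $k<N$.

Given $\xi$, choose $b$ for $y=C\xi$, and choose the sign that makes the cross term nonnegative. Then

$$\|(A+B_\Psi\Delta C)\xi\|_{\bar P_k}^2\ge\|A\xi\|_{\bar P_k}^2+\theta^2\beta(P_k)\|C\xi\|^2\ge\theta^2\|\xi\|_{P_{k+1}}^2.\qquad∎$$

We also use Kirszbraun's theorem [21]: an $L$-Lipschitz map from any subset of a Euclidean space into a Euclidean space has an $L$-Lipschitz extension to the whole space.

*Proof of Theorem 3.* A *table* is a finite set of pairs $(a,w)$, read as $\Psi(a)=w$, such that distinct entries satisfy $\|w-w'\|<\|a-a'\|$. A table has Lipschitz constant below $1$. By Kirszbraun's theorem, the values that can be added to it at a new point form a nonempty open set.

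It suffices to prove the following claim.

*Claim.* For every table $\mathcal T$ and every $N$, there is a table containing $\mathcal T$ that determines two closed-loop solutions on $\{0,\dots,N\}$, with distinct initial states, that satisfy (11).

Indeed, we can apply the claim for $N=1,2,\dots$ in turn and extend the union of the tables to an admissible $\Psi$.

Fix $\mathcal T$ and $N$. Take $\mathcal D$ from Lemma 3 with $\theta^N=1/2$, and let $\xi$ be a unit eigenvector of $P_N$ for its largest eigenvalue. By (10), there is an $\ell$ with $\ell^\top CB=0$ and $\ell^\top CB_\Psi\ne0$. Since $C\ne0$, there are an $\bar x$ and a nondegenerate interval $\mathcal I$ such that $C(\bar x+s\xi)$ is not a point of $\mathcal T$ for any $s\in\mathcal I$.

*Step 1: simulated runs.* Given $s\in\mathcal I$ and a sequence $\Delta_1,\Delta_2,\dots$ in $\mathcal D$, simulate $N$ steps from $x(0)=\bar x+s\xi$, starting with the table $\mathcal T$. Treat the plant's own evaluation at $y(k)$ as the first request of step $k$.

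A request at a tabulated point is answered from the table. The $j$th new point $a_j$ is added to the table with the value

$$w_j=c_j+\Delta_ja_j,\qquad c_j\in\mathbb Q^{n_\Psi},$$

where $c_j$ is specified below. In particular, $a_1=Cx(0)$.

We mark the indices that could belong to the plant trajectory. Index $1$ is marked, with state $X_1=x(0)$ and depth $0$. An index $j>1$ is marked if

$$a_j=C(AX_i+B_\Psi w_i+Bu)\tag{15}$$

for some marked $i<j$ and some $u$. In that case, $i$ is its *parent*, $X_j$ is the vector in parentheses, and its depth exceeds that of $i$ by one. Each marked $j$ has the *tag*

$$\tau_j=\ell^\top C(AX_j+B_\Psi w_j).$$

Let $c_j$ be the first vector, in a fixed enumeration of $\mathbb Q^{n_\Psi}$, with the following two properties:

- The enlarged set is a table.
- If $j$ is marked, then $\tau_j$ differs from all earlier tags and from $\ell^\top a$ for every tabulated point $a$, including $a_j$.

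Such a vector exists, since the second property removes only finitely many hyperplanes from a nonempty open set. Equation (15) implies $\ell^\top a_j=\tau_i$, so the parent is unique. Since $CB$ is injective, $X_j$ is unique as well.

*Step 2: the plant follows a chain of parents and children.* We show that there are indices $j_0=1,j_1,\dots,j_{N-1}$, each the parent of the next, with $x(k)=X_{j_k}$.

Suppose $x(k)=X_{j_k}$ and $k+1<N$. Then $\ell^\top y(k+1)=\tau_{j_k}$, whatever the input. By the choice of that tag, $y(k+1)$ was not in the table when $w_{j_k}$ was assigned. Hence $y(k+1)=a_j$ for some $j>j_k$. This index satisfies (15) with $i=j_k$ and $u=u(k)$, so $X_j=x(k+1)$.

*Step 3: two initial states with the same record.* Every run is finite. Otherwise, its answers would extend to an admissible $\Psi$ for which the controller makes infinitely many requests in one step.

For fixed $s$, the run up to the request of $a_j$ depends only on $\Delta_1,\dots,\Delta_{j-1}$. The runs thus form a finitely branching tree with no infinite branch, and this tree is finite by König's lemma.

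For each complete run, choose open balls $U_j\ni a_j$ with rational centers and radii. Take them so small that the pairs $(a,c_j+\Delta_ja)$ with $a\in U_j$ satisfy the strict Lipschitz inequality against all entries of $\mathcal T$ and against all such pairs with a different index.

The *record* of $s$ lists the following data for every complete run:

- its word $(\Delta_1,\dots,\Delta_J)$;
- the vectors $c_j$ and the balls $U_j$;
- the marks, the parents, and the indices $j_k$.

There are countably many possible records, and $\mathcal I$ is uncountable. Hence two distinct parameters $s,s'$ have the same record.

*Step 4: choice of the gains.* Run $s$ and $s'$ side by side with a common word, chosen one letter at a time. Primes refer to the run of $s'$. Since the records agree, the two runs stop together and have the same $c_j$, marks, parents, and indices $j_k$.

Suppose $j$ is marked with depth $k<N$. The vector $X_j-X_j'$ is determined before $\Delta_j$ is chosen. By Lemma 3(b), we can choose $\Delta_j$ so that

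$$\|(A+B_\Psi\Delta_jC)(X_j-X_j')+Bu\|_{P_{N-k-1}}\ge\theta\|X_j-X_j'\|_{P_{N-k}}\quad\text{for all }u.$$

For all other $j$, choose $\Delta_j$ arbitrarily.

For marked $j$, the equality $c_j=c_j'$ gives $w_j-w_j'=\Delta_jC(X_j-X_j')$. By Step 2, the two plant trajectories therefore satisfy

$$\|\delta x(k+1)\|_{P_{N-k-1}}\ge\theta\|\delta x(k)\|_{P_{N-k}},\qquad 0\le k<N.$$

Since $\delta x(0)=(s-s')\xi$, it follows that

$$\|\delta x(N)\|\ge\tfrac12\|P_N\|^{1/2}\|\delta x(0)\|.$$

Lemma 3(a) now gives (11).

It remains to check that the union of the two final tables is a table. The choice of the balls covers pairs of entries with different indices and pairs involving $\mathcal T$. Two entries with the same index $j$ either coincide or satisfy the strict inequality, because $\|\Delta_j\|<1$. This proves the claim. ∎
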